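\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[round]{natbib}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\de}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A short proof of the uniform convergence rate for mean estimation with informative observation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional principal component analysis starts from an estimate of the mean function, and pooled smoothers can be biased when visits depend on earlier outcomes. Sang, Kong and Yang corrected this bias with inverse intensity weighted penalized splines and obtained a uniform convergence rate. Their proof analyzes an estimator with known weights through a series of technical results on penalized splines, and then expands it in the fitted intensity. We give a short proof that works directly with the estimated weights. It bounds the two sides of one normal equation, using two elementary lemmas and textbook properties of B-splines. The argument does not require the fitted baseline intensity to be uniformly consistent, and it holds under a weaker restriction on the number of knots.
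\end{abstract}

\section{Introduction}

In many longitudinal studies the investigator does not control the visit schedule. A patient whose last measurement was worrying tends to return sooner, so that poor outcomes are over-represented in the pooled data. An estimate of the mean trajectory has to allow for this selection.

For observation times that are independent of the outcome, \citet{yao2005} developed estimators that smooth the pooled data. Uniform rates were obtained by \citet{li2010} and \citet{zhang2016} for local linear smoothers, and by \citet{xiao2020} for penalized splines. Recent uniform bounds cover spatially dependent curves \citep{dette2026} and general regularized least squares \citep{peng2026}, but these concern exogenous designs. For informative observation times, \citet{weaver2023} studied a shared random effect model. \citet{sang2025} instead combined penalized splines with the inverse intensity weights of \citet{lin2004}. Their Theorem 1, the uniform rate for the mean, is our subject, and theirs is the only earlier proof of it that we know.

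That proof first supposes the weights known. It establishes a uniform law for a weighted empirical distribution function, transfers it to the Gram matrix, and bounds the inverse matrices and the bias with results from \citet{zhou1998} and \citet{xiao2019,xiao2020}. The stochastic term is treated by truncation, Bernstein's inequality on a fine grid, interpolation between grid points, and a comparison of the empirical and population smoothers. The estimator is then expanded in the intensity parameters, and a rate for the kernel estimator of the baseline intensity is imported.

In this article, we subtract a spline approximation of the mean from the actual estimator and write down the normal equation for the difference. Its matrix is banded and well conditioned, so it is enough to bound the finitely many coordinates of its right-hand side. No intermediate estimator, population smoother or functional expansion is needed. To handle the weights, we show that the ratio of the estimated to the true weight is, up to a negligible error, a nonrandom function of time plus a small random step function. The first part causes no bias, even where it is far from one. The second is handled by the Cauchy--Schwarz inequality, although it depends on the same data as the residuals.

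Several ingredients are borrowed. That weights may be multiplied by a function of time without causing bias underlies the stabilized weights of \citet{buzkova2007}. Reducing uniform rates to a stability bound is standard for regression splines \citep{huang2003,chen2015}, and our geometric series for a banded inverse is a simple case of the argument of \citet{demko1984}. One-sided truncation goes back to \citet{fuk1971}, and the use of bounded variation to control a smoothed intensity follows \citet{ramlau1983}. Each of these steps is proved below in the form needed.

\section{Basic Setup}

\subsection{Informative observation times}

We rescale the study period to $[0,1]$ and consider $n$ independent and identically distributed subjects. Subject $i$ has a trajectory $X_i$ with mean function $\mu$ and visit times $t_{i1}<\cdots<t_{im_i}$. Let $N_i$ be the counting process of the visits, and let $N_i(I)$ be the number of visits in an interval $I$. The observed history strictly before $t$, including any covariates, is $\overline O_i(t)$. With respect to this history $N_i$ has intensity $\lambda_i(t)=\lambda\{t\mid\overline O_i(t)\}$, so that $N_i(t)-\int_0^t\lambda_i(s)\,\de s$ is a local martingale.

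The measurements are $X_{ij}=X_i(t_{ij})+\epsilon_{ij}$, where $\epsilon_{ij}$ is pure measurement error: given that the visit occurs, it is independent of $\{t_{ij},\overline O_i(t_{ij}),X_i(t_{ij})\}$ and is distributed as a fixed variable $\epsilon$. Later visits may depend on it. We number the assumptions as in \citet{sang2025}.

\begin{assumption}\label{a1}
Almost surely, $\lambda_i(t)>0$ and $\E\{\de N_i(t)\mid\overline O_i(t),X_i(t)\}=\lambda_i(t)\,\de t$.
\end{assumption}

In integrated form, this says that a nonnegative function of $\{t,\overline O_i(t),X_i(t)\}$ has the same expected integral against $\de N_i(t)$ as against $\lambda_i(t)\,\de t$.

\subsection{Identification via weighting}

Let $w_{ij}=1/\lambda_i(t_{ij})$ be the true weights and $r_{ij}=X_{ij}-\mu(t_{ij})$ the residuals. For a function $f(t,r)$, define
\[
\Pn f=\frac1n\sum_{i=1}^n\sum_{j=1}^{m_i}w_{ij}f(t_{ij},r_{ij}),\qquad
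Pf=\int_0^1\E f\{t,X(t)-\mu(t)+\epsilon\}\,\de t,
\]
with $\epsilon$ independent of $X$. The weight cancels the intensity in Assumption \ref{a1}. Hence, for nonrandom $f$ with $P|f|<\infty$,
\begin{equation}\label{eq-id}
\E(\Pn f)=Pf.
\end{equation}
When $\E(\epsilon)=0$, we have $P\{a(t)r\}=0$ for every bounded function $a$.

\section{Estimation}\label{sec-est}

The intensity model is $\lambda_i(t)=\lambda_0(t)\exp\{\beta_0^\T g_i(t)\}$, where $g_i(t)=g\{\overline O_i(t)\}$ is predictable. Given estimators $\widehat\beta$ and $\widehat\lambda_0$, put
$\widehat w_{ij}=\exp\{-\widehat\beta^\T g_i(t_{ij})\}/\widehat\lambda_0(t_{ij})$.
\citet{sang2025} obtain $\widehat\beta$ by partial likelihood. They obtain $\widehat\lambda_0$ by smoothing Breslow's estimator of $\Lambda_0(t)=\int_0^t\lambda_0(s)\,\de s$ with a kernel $K$ and a bandwidth $h$:
\begin{equation}\label{eq-kernel}
\widehat\Lambda_0(t)=\int_0^t\frac{\sum_i\de N_i(s)}{\sum_i\exp\{\widehat\beta^\T g_i(s)\}},\qquad
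\widehat\lambda_0(t)=\frac1h\int_0^1K\Big(\frac{t-s}{h}\Big)\,\de\widehat\Lambda_0(s).
\end{equation}

Let $B=(B_1,\ldots,B_q)^\T$, with $q=q_n$, be the normalized B-splines of a fixed order $l$ on $[0,1]$. For a fixed integer $m\geq1$, let $Q=\int_0^1B^{(m)}(t)B^{(m)}(t)^\T\de t$. The mean estimator is $\widehat\mu=B^\T\widehat\gamma$, where $\widehat\gamma$ minimizes
\begin{equation}\label{eq-loss}
\frac1n\sum_{i=1}^n\sum_{j=1}^{m_i}\widehat w_{ij}\{X_{ij}-B(t_{ij})^\T\gamma\}^2+\lambda_\mu\gamma^\T Q\gamma,\qquad\lambda_\mu\geq0.
\end{equation}
This is the scaling in the proof of \citet{sang2025}. The scaling in their main text replaces $\lambda_\mu$ by the smaller number $\lambda_\mu/(2n)$, so the theorem below covers it too.

\section{Theoretical Properties}

The remaining assumptions concern smoothness, moments and the intensity.

\begin{assumption}
For an integer $d\geq\max(2,m)$, $\mu$ has $d$ continuous derivatives on $[0,1]$.
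\end{assumption}

\begin{assumption}
The splines have equidistant knots, with $l\geq d$ and $l>m$.
\end{assumption}

\begin{assumption}
For some $\delta>2$, $\E(\|X\|_\infty^\delta)<\infty$.
\end{assumption}

\begin{assumption}
The errors are independent copies of $\epsilon$, where $\E(\epsilon)=0$ and $\E(|\epsilon|^\delta)<\infty$.
\end{assumption}

\begin{assumption}\label{a6}
The baseline $\lambda_0$ is positive and has $p\geq d$ continuous derivatives on $[0,1]$, and the processes $g_i$ are bounded by a constant.
\end{assumption}

We also need to specify the fitted intensity. Like \citet{sang2025}, we take from the theory of the Cox model that
\begin{equation}\label{eq-beta}
\widehat\beta-\beta_0=O_P(n^{-1/2}).
\end{equation}
The partial likelihood estimator has this property when the bounded covariate paths are left-continuous with right limits and the information matrix is nonsingular \citep{andersen1982}. Any other estimator satisfying \eqref{eq-beta} will do. For the baseline we allow either of two choices.
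\begin{itemize}
\item[(a)] The estimator \eqref{eq-kernel}, with their bandwidth $h\asymp n^{-1/(2p+1)}$. By a kernel we mean an integrable function of bounded variation whose integrals over half-lines containing $0$ have a positive lower bound. Its order is arbitrary.
\item[(b)] Any estimator that attains uniformly the rate they quote: $\|\widehat\lambda_0-\lambda_0\|_\infty=O_P\{n^{-p/(2p+1)}\}$.
\end{itemize}

\begin{remark}
\citet{sang2025} specify the order of the kernel but not its regularity. The half-line condition holds, for example, for every symmetric $K$ with $\int K=1$ and $\int|K|<3$. It keeps the weights positive near the endpoints. Without some such condition \eqref{eq-loss} need not have a minimizer; see Remark \ref{rmk-kernel}.
\end{remark}

\begin{theorem}\label{thm}
Let Assumptions \ref{a1}--\ref{a6} hold, and let the intensity be fitted as above. Suppose that
\[
\lambda_\mu q_n^{2m}=O(1),\qquad q_n^\delta=O\{(n/\log n)^{\delta-2}\},\qquad q_n^2=o(n).
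\]
Then \eqref{eq-loss} has a unique minimizer with probability tending to one, and
\[
\sup_{t\in[0,1]}|\widehat\mu(t)-\mu(t)|
=O_P\left\{q_n^{-d}+\lambda_\mu q_n^m+\Big(\frac{q_n\log n}{n}\Big)^{1/2}\right\}.
\]
\end{theorem}

\begin{remark}
Theorem 1 of \citet{sang2025} has the same conclusion, with the stronger condition $q_n^4\log n=o(n)$ in place of $q_n^2=o(n)$. When $\delta\geq2+1/d$, we may take $q_n\asymp(n/\log n)^{1/(2d+1)}$ and $\lambda_\mu=O(q_n^{-d-m})$. This gives the optimal rate $(\log n/n)^{d/(2d+1)}$ of \citet{stone1982}.
\end{remark}

\section{Discussion}

The bias of the kernel estimator \eqref{eq-kernel} never enters our error bound, because it only multiplies the weights by a nonrandom function of time. This matters at the boundary, where for a symmetric kernel $\widehat\lambda_0(0)$ converges to $\lambda_0(0)/2$. It also shows that a higher-order kernel is unnecessary for the rate. Moreover, the proof never conditions on all the visit times, given which the residuals need not be centered, and it does not require the numbers of visits to be bounded.

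We have treated only the mean function theorem. We make no claim about the covariance and eigenfunction results of \citet{sang2025}, or about their intermediate almost sure bound for known weights, which our proof bypasses.

\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

This part gives the complete proof. We collect standard facts in \S\ref{s-pre}, prove the two lemmas in \S\ref{s-sums} and \S\ref{s-weights}, and deduce Theorem \ref{thm} in \S\ref{s-mean}.

\section{Proofs}

\subsection{Preliminaries}\label{s-pre}

We write $x\lesssim y$ if $x\leq Cy$ for all large $n$, and $x\asymp y$ if also $y\lesssim x$. Positive constants $c$ and $C$ may change between occurrences, but do not depend on $n$, on indices or on intervals. Put
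\[
\theta_n=(q\log n/n)^{1/2},\qquad\kappa_n=n^{-p/(2p+1)}.
\]

We use three textbook facts about B-splines with equidistant knots.
\begin{itemize}
\item[(B1)] The $B_k$ are nonnegative and sum to one. Each vanishes outside an interval $I_k$ of length $|I_k|\lesssim1/q$, and $B_kB_{k'}=0$ if $|k-k'|\geq l$ \citep[Ch.~IX]{deboor1978}.
\item[(B2)] The eigenvalues of $q\int_0^1BB^\T\de t$ lie between two positive constants \citep[Ch.~5, Theorem 4.2]{devore1993}.
\item[(B3)] If $\mu$ has $d\leq l$ continuous derivatives, some spline $\tilde\mu=B^\T\tilde\gamma$ satisfies $\|\mu-\tilde\mu\|_\infty\lesssim q^{-d}$ \citep[Ch.~XII]{deboor1978}.
\end{itemize}
By rescaling, a polynomial $\pi$ of degree less than $l$ satisfies $\sup|\pi^{(m)}|\lesssim q^m\sup|\pi|$ on a knot interval. Thus $|B_k^{(m)}|\lesssim q^m$. Also $|\tilde\mu^{(m)}|\lesssim1$, because on each knot interval $\tilde\mu$ is within $O(q^{-m})$ of a Taylor polynomial of $\mu$ of degree $m-1$. Integration over $I_k$ gives
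\begin{equation}\label{eq-Q}
|Q_{kk'}|\lesssim q^{2m-1},\qquad|(Q\tilde\gamma)_k|\lesssim q^{m-1}.
\end{equation}

Assumption \ref{a6} gives $\lambda_i(t)\asymp1$ and $w_{ij}\asymp1$. For fixed $s>0$ and an interval $I\subset[0,1]$, the process $\exp\{s\int_0^t1_I\,\de N_i-(e^s-1)\int_0^t1_I(v)\lambda_i(v)\,\de v\}$ is a nonnegative local martingale, so its mean is at most one. Therefore, with $C$ depending on $s$,
\begin{equation}\label{eq-count}
\E\exp\{sN_i(I)\}\leq\exp(C|I|).
\end{equation}

\subsection{Weighted sums}\label{s-sums}

\begin{lemma}\label{lem-sums}
Under the conditions of Theorem \ref{thm}, the following hold for nonrandom functions $f_\alpha$ and $a$, which may depend on $n$.
\begin{itemize}
\item[(i)] If $\sum_\alpha|f_\alpha(t,r)|\leq1+|r|$, then $\sum_\alpha(\Pn f_\alpha-Pf_\alpha)^2=O_P(1/n)$.
\item[(ii)] If $|a(t)|\lesssim1$, then $\max_kq|\Pn(aB_kr)|=O_P(\theta_n)$.
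\end{itemize}
\end{lemma}

\begin{proof}
For an interval $I$, let $T_i(I)=\sum_{j:t_{ij}\in I}(1+|r_{ij}|)$ and $\nu=N_i(I)$. With $s=2\delta/(\delta-2)$, the Cauchy--Schwarz and Young inequalities give
\[
T_i(I)^2e^\nu\leq\sum_{j:t_{ij}\in I}(1+|r_{ij}|)^2e^{2\nu}
\leq\sum_{j:t_{ij}\in I}(1+|r_{ij}|)^\delta+\nu e^{s\nu}.
\]
The last sum has mean $O(|I|)$ by \eqref{eq-id} and $w_{ij}\asymp1$. So does $\nu e^{s\nu}\leq e^{(s+1)\nu}-1$, by \eqref{eq-count}. Hence
\begin{equation}\label{eq-moment}
\E\{T_i(I)^2e^{N_i(I)}\}\lesssim|I|.
\end{equation}
By \eqref{eq-id} and independence of the subjects, the sum in (i) has mean at most
\[
\frac1n\E\sum_\alpha\Big\{\sum_jw_{1j}f_\alpha(t_{1j},r_{1j})\Big\}^2\lesssim\frac1n\E\{T_1([0,1])^2\}\lesssim\frac1n .
\]
This proves (i).

For (ii), fix $k$ and a sign, and put
\[
x_{ij}=\pm\theta_nw_{ij}a(t_{ij})B_k(t_{ij})r_{ij},\qquad Y_i=\sum_j\min(x_{ij},1).
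\]
Then $\E Y_i\leq\E\sum_jx_{ij}=0$ by \eqref{eq-id}, while $Y_i\leq N_i(I_k)$ and $|Y_i|\lesssim\theta_nT_i(I_k)$. Since $e^y\leq1+y+y^2e^{\max(y,0)}$, \eqref{eq-moment} yields
\[
\E\exp\Big(\sum_iY_i\Big)\leq(1+C\theta_n^2/q)^n\leq n^C.
\]
By Markov's inequality, with probability at least $1-2q/n^2$ we have $\sum_iY_i\leq(C+2)\log n$ for all $k$ and both signs. Because $x\leq\min(x,1)+|x|^\delta$, on this event
\[
n\theta_n\max_k|\Pn(aB_kr)|\lesssim\log n+n\theta_n^\delta\,\Pn|r|^\delta .
\]
Here $\Pn|r|^\delta=O_P(1)$ by \eqref{eq-id}, and the condition on $q^\delta$ says exactly that $n\theta_n^\delta\lesssim\log n$. Finally, $q\log n/(n\theta_n)=\theta_n$.
\end{proof}

\subsection{Estimated weights}\label{s-weights}

Let $\rho_{ij}=\widehat w_{ij}/w_{ij}$. Partition $[0,1]$ into $L=\lceil n^{(2p-1)/(2p+1)}\rceil$ intervals $J_1,\ldots,J_L$ of equal length, which we call cells. Since $p\geq2$, we have $L\geq n^{3/5}\geq q$ for large $n$.

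\begin{lemma}\label{lem-weights}
Under the conditions of Theorem \ref{thm}, there are a nonrandom function $a=a_n$ with $a(t)\asymp1$ and a random function $u=u_n$, constant on each cell, such that
\[
\|u\|_\infty=O_P(L^{-1/2}),\qquad\max_{i,j}|\rho_{ij}-a(t_{ij})-u(t_{ij})|=O_P(\kappa_n).
\]
\end{lemma}

\begin{proof}
By \eqref{eq-beta} and boundedness of $g_i$, we have $\rho_{ij}=\{1+O_P(n^{-1/2})\}(\lambda_0/\widehat\lambda_0)(t_{ij})$ uniformly. As $n^{-1/2}\leq\kappa_n$, it suffices to approximate $\lambda_0/\widehat\lambda_0$. In case (b), take $a=1$ and $u=0$. From now on consider case (a), where $L\asymp nh^2$.

We first show that
\begin{equation}\label{eq-breslow}
\|\widehat\Lambda_0-\Lambda_0\|_\infty=O_P(n^{-1/2}),\qquad\max_b\int_{J_b}\de\widehat\Lambda_0=O_P(1/L).
\end{equation}
Replacing $\widehat\beta$ by $\beta_0$ multiplies the jumps of $\widehat\Lambda_0$ by $1+O_P(n^{-1/2})$ uniformly, so we may make this replacement in proving \eqref{eq-breslow}. Then $\widehat\Lambda_0-\Lambda_0$ is a martingale with predictable variation $\int_0^t\lambda_0(s)[\sum_i\exp\{\beta_0^\T g_i(s)\}]^{-1}\de s\lesssim1/n$, and Doob's inequality gives the first bound. For the second, each visit contributes a jump of size $O(1/n)$. By \eqref{eq-count} and Markov's inequality, the probability that some cell contains more than $(C+1)n/L$ visits is at most $Le^{-n/L}$, which tends to zero.

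Next let $\lambda_h(t)=h^{-1}\int_0^1K\{(t-s)/h\}\,\de\Lambda_0(s)$, and write $\omega(f)$ for the largest oscillation of $f$ within a cell. We claim that
\begin{equation}\label{eq-smooth}
\|\widehat\lambda_0-\lambda_h\|_\infty=O_P\Big(\frac1{hn^{1/2}}\Big),\qquad
\omega(\widehat\lambda_0)+\omega(\lambda_h)=O_P\Big(\frac1{hL}\Big).
\end{equation}
The kernel is a difference of two bounded nondecreasing functions that vanish at $-\infty$. Integrating over their level sets expresses $K$ as a mixture of indicators of right half-lines, with a finite signed mixing measure. If $K$ is replaced by one such indicator, $h\widehat\lambda_0(t)$ and $h\lambda_h(t)$ become the masses that $\de\widehat\Lambda_0$ and $\de\Lambda_0$ give to a left half-line whose endpoint moves with $t$ at unit speed. These masses differ by at most $\|\widehat\Lambda_0-\Lambda_0\|_\infty$, and the endpoint meets at most three cells while $t$ runs through one. Integrating these bounds over the mixture and using \eqref{eq-breslow} proves \eqref{eq-smooth}.

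Since $\lambda_0$ is Lipschitz and $K$ is integrable, dominated convergence gives
\begin{equation}\label{eq-lambdah}
\lambda_h(t)=\lambda_0(t)\int_{(t-1)/h}^{t/h}K(v)\,\de v+o(1)
\end{equation}
uniformly on $[0,1]$. The range of integration contains $0$ and extends at least $1/(2h)$ to one side. The integral is therefore within $o(1)$ of an integral over a half-line containing $0$, and $\lambda_h\asymp1$. By \eqref{eq-smooth}, also $\widehat\lambda_0\asymp1$ with probability tending to one.

Take $a=\lambda_0/\lambda_h$ and $D=\lambda_0/\widehat\lambda_0-a$. From \eqref{eq-smooth} and $\omega(\lambda_0)\lesssim1/L$, we obtain $\|D\|_\infty=O_P(L^{-1/2})$ and $\omega(D)=O_P\{1/(hL)\}$. Moreover, $1/(hL)\asymp n^{-(2p-2)/(2p+1)}\leq\kappa_n$ because $p\geq2$. The lemma follows on letting $u$ equal, on each cell, the value of $D$ at its midpoint.
\end{proof}

\subsection{Mean function estimate}\label{s-mean}

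\begin{proof}[Proof of Theorem \ref{thm}]
Inside $\Pn$, let $\rho$ stand for $\rho_{ij}$ in the $(i,j)$th term. The normal equation of \eqref{eq-loss} is $H(\widehat\gamma-\tilde\gamma)=U$, where
\[
H=q\Pn(\rho BB^\T)+q\lambda_\mu Q,\qquad
U=q\Pn\{\rho B(r+\mu-\tilde\mu)\}-q\lambda_\mu Q\tilde\gamma .
\]

We deal with $H$ first. Lemma \ref{lem-sums}(i), applied to the functions $B_kB_{k'}$, shows that $q\Pn(BB^\T)-q\int_0^1BB^\T\de t$ has Frobenius norm $O_P(qn^{-1/2})=o_P(1)$. By Lemma \ref{lem-weights}, with probability tending to one all $\rho_{ij}$ lie between two positive constants, so inserting them changes the quadratic form by at most constant factors. The matrix $q\lambda_\mu Q$ is positive semidefinite and banded, and its entries are bounded by \eqref{eq-Q} and $\lambda_\mu q^{2m}=O(1)$. Thus, by (B2), with probability tending to one the eigenvalues of $H$ lie in a fixed interval $[c,C]\subset(0,\infty)$.

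On this event the minimizer is unique, and $H^{-1}=C^{-1}\sum_{s\geq0}A^s$ with $A=\mathrm{Id}-H/C$. Since $A$ is banded, each row of $A^s$ has at most $2sl+1$ nonzero entries, and each entry is bounded in absolute value by the spectral norm, hence by $(1-c/C)^s$. The absolute row sums of $H^{-1}$ are therefore at most the constant $C^{-1}\sum_{s\geq0}(2sl+1)(1-c/C)^s$. By (B1) and (B3),
\begin{equation}\label{eq-reduce}
\|\widehat\mu-\mu\|_\infty\leq\|\tilde\mu-\mu\|_\infty+\max_k|\widehat\gamma_k-\tilde\gamma_k|\lesssim q^{-d}+\max_k|U_k|.
\end{equation}

We now bound $U$. With $a$ and $u$ from Lemma \ref{lem-weights},
\[
U_k=q\Pn(aB_kr)+q\Pn(uB_kr)+q\Pn[B_k\{(\rho-a-u)r+\rho(\mu-\tilde\mu)\}]-q\lambda_\mu(Q\tilde\gamma)_k .
\]
All the bounds that follow are uniform in $k$.

The first term is $O_P(\theta_n)$ by Lemma \ref{lem-sums}(ii).

For the second term, $u$ is constant on cells and $I_k$ meets $O(L/q)$ of them. Apply the Cauchy--Schwarz inequality, and then Lemma \ref{lem-sums}(i) to the functions $1_{J_b}B_{k'}r$, for which $P(1_{J_b}B_{k'}r)=0$. This gives
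\[
q|\Pn(uB_kr)|\lesssim q\|u\|_\infty\Big(\frac Lq\Big)^{1/2}\Big[\sum_{b,k'}\{\Pn(1_{J_b}B_{k'}r)\}^2\Big]^{1/2}=O_P\{(q/n)^{1/2}\}.
\]

For the third term, Lemma \ref{lem-sums}(i) applied to the functions $B_k(1+|r|)$ gives
\[
\max_kq\Pn\{B_k(1+|r|)\}\leq\max_kqP\{B_k(1+|r|)\}+O_P(qn^{-1/2})=O_P(1).
\]
The third term is thus $O_P(\kappa_n+q^{-d})$ by Lemma \ref{lem-weights} and (B3).

The fourth term is $O(\lambda_\mu q^m)$ by \eqref{eq-Q}.

Lastly, $\kappa_n\leq n^{-d/(2d+1)}\leq\max\{q^{-d},(q/n)^{1/2}\}$, as one sees by comparing $q$ with $n^{1/(2d+1)}$. Hence $\max_k|U_k|=O_P(q^{-d}+\lambda_\mu q^m+\theta_n)$, and \eqref{eq-reduce} proves the theorem.
\end{proof}

\begin{remark}\label{rmk-kernel}
Suppose that the half-line condition fails, with $\int_{-\infty}^xK(v)\,\de v<0$ for some $x>0$. Equations \eqref{eq-smooth} and \eqref{eq-lambdah} do not use that condition. They show that, with probability tending to one, $\rho_{ij}\leq-c$ for all visits in an interval around $xh$ whose length is of order $h$. If $qh\to\infty$, this interval contains some $I_k$. If also $\lambda_\mu q^{2m}\to0$, then $H_{kk}<0$ with probability tending to one, and \eqref{eq-loss} is unbounded below.
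\end{remark}

\end{document}
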